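# A SQUARE-ROOT THRESHOLD FOR COUNTING RANDOM EIGENVALUES FROM SHIFTED DETERMINANTS AND TRACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many shifted determinants or resolvent traces are needed to count the eigenvalues of a non-Hermitian matrix inside a circle. The eigenvalues are assumed to be independent and uniform in a disk that contains the circle enlarged by a factor of two, and the expected count $k$ is assumed to be large. Every rational filter of degree $q\le ck$ fixed in advance has a typical error of order at least $\sqrt{k/q}$. Thus the Trapezoidal rule is nearly optimal among quadratures, and a fixed quadrature needs order $k$ nodes for an exact count. Our main lower bound covers all adaptive and nonlinear methods that use $q$ exact values of the characteristic polynomial and its derivatives. Their optimal error has order $\sqrt{k/q}$ for $4\le q\le\sqrt k/\log^4k$, and it exceeds $k^{1/4}/\log k$ for $q\le c\sqrt k/\log^2k$. In contrast, when $k$ is known, $\mathcal O(\sqrt k\log k)$ determinants at the Trapezoidal nodes give the exact count with probability tending to one.

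**Key words.** eigenvalue count, contour integral, quadrature rule, shifted factorization, average-case lower bound, argument principle.

**AMS subject classifications.** 15A18, 30C15, 65D30, 65F15, 65Y20.

## 1. Introduction.

We are concerned with the number of shifts needed to count the eigenvalues of $A\in\mathbb C^{n\times n}$ inside a circle $\Gamma$. The count is

$$s=\frac1{2\pi\mathbf i}\int_\Gamma \operatorname{trace}(zI-A)^{-1}\,\mathrm dz=\frac1{2\pi\mathbf i}\int_\Gamma\frac{p'(z)}{p(z)}\,\mathrm dz,\qquad p(z)=\det(zI-A).\tag{1.1}$$

With a direct solver, each shift $z$ costs a factorization.

There are two standard ways to evaluate (1.1). One is quadrature [4], often with stochastic traces [5, 7]. For black-box polynomials, the Trapezoidal rule gives the exact count with few nodes if a wide annulus around $\Gamma$ is free of roots [12, 14]. The other is to follow the argument of $p$ along $\Gamma$ [3, 13]. Each step is required to change the argument by less than $\pi$, so more than $2s$ determinants are used.

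Ye, Xia, Chan, Cauley, and Balakrishnan [18] base the subdivision stage of their eigensolver on such counts. They show that the Trapezoidal filter has the best decay order at infinity, and they suggest using fewer nodes for counting than for subspace iteration. They also analyze the effect of matrix approximation on the count when the eigenvalues are independent and uniform in a disk. In that model there is no wide empty annulus. We ask how far their count can be improved, either by another filter or by any other use of the shifts.

Map $\Gamma$ to the unit circle. Throughout, we assume that

$$\lambda_1,\dots,\lambda_n\ \text{ are i.i.d. and uniform in a disk }\ \Omega=\mathcal D_\rho(z_\Omega)\supset\mathcal D_2(0),\tag{1.2}$$

and that $k=n/\rho^2=\mathbb Es$ exceeds a large absolute constant.

A *method with $q$ queries* selects $z_1,\dots,z_q\in\mathbb C$ one at a time. The $i$th answer is the exact value $p^{(j)}(z_i)$, where $j$ is the number of earlier queries at the same point. The shifts and the real output $\hat s$ are arbitrary Borel functions of the earlier answers and an independent random seed. The method may know $n$ and $\Omega$. A determinant costs one query and a resolvent trace costs two. Adaptive quadrature with exact traces, argument tracking, rational interpolation, and Newton's method for $p$ are all of this form. Algorithms that inspect the factors or solution vectors are not.

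The paper has three parts.

(1) We bound the error of every fixed rational filter from below, and show that the Trapezoidal rule nearly attains the bound.

(2) We prove that adaptivity, nonlinearity, and exact arithmetic do not lower this bound until $q$ is close to $\sqrt k$. This is the main result.

(3) We construct a method whose error is zero, with high probability, once $q$ is slightly larger than $\sqrt k$.

Table 1.1 collects the results. Across a polylogarithmic window around $q=\sqrt k$, the best possible error drops from about $k^{1/4}$ to zero. We know of no earlier average-case lower bound for this problem, and of no earlier exact count from $o(k)$ queries under (1.2).

TABLE 1.1. *Errors under (1.2). Each bound holds with probability at least $3/4$.*

| Method | Range | Error |
|---|---|---|
| Any fixed filter of degree $q$ | $q\le ck$ | $\ge c\sqrt{k/q}$ |
| Trapezoidal rule, exact traces | $2\le q\le k/2$ | $\le C\sqrt{(k/q)\log(k/q)}$ |
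| Best method with $q$ queries | $4\le q\le\sqrt k/\log^4k$ | $\asymp\sqrt{k/q}$ |
| Any method with $q$ queries | $q\le c\sqrt k/\log^2k$ | $\ge k^{1/4}/\log k$ |
| Algorithm 1 | $q\approx C\sqrt k\log k$ | $0$ |

Sections 2, 3, and 4 contain the three parts, and Section 5 concludes. We use the following notation and standard facts.

- $\mathcal D_y(z)$ is the open disk with center $z$ and radius $y$, $\chi$ is the indicator of $\mathcal D_1(0)$, $L=\log k$, and $\partial,\bar\partial$ are the Wirtinger derivatives.
- $c,C>0$ are absolute constants that may change from line to line. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in everything else.
- For $z\in\Omega$,
$$n\,\mathbb E\log|z-\lambda_1|=\tfrac k2|z-z_\Omega|^2+\text{const},\qquad n\,\mathbb E(z-\lambda_1)^{-1}=k\,\overline{(z-z_\Omega)}.\tag{1.3}$$
- Let $\mathcal K(X;l)=\sup_x\Pr\{x\le X\le x+l\}$. For independent real $X_j$ and $l,l'>0$, the Kolmogorov–Rogozin inequality [6] gives
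$$\mathcal K\Big(\sum X_j;l'\Big)\le C\Big(1+\frac{l'}l\Big)\Big(\sum\big(1-\mathcal K(X_j;l)\big)\Big)^{-1/2}.\tag{1.4}$$
- Given $d$ points, counted with multiplicity, call $z$ *$\beta$-sparse* if for every $y>0$ at most $\beta y$ of them lie within distance $y$ of $z$. By Vitali's covering lemma, all other $z$ are covered by at most $d$ disks whose radii sum to at most $5d/\beta$.

## 2. Analysis of quadrature rules for eigenvalue counts.

A $q$-point quadrature for (1.1) returns $\sum_jR(\lambda_j)$, where $R$ is rational of degree at most $q$. We first show that $\operatorname{Re}R$ must differ from $\chi$ on a set of area $c/q$.

**LEMMA 2.1.** *Let $R$ be rational of degree at most $q$, where $q\ge1$, and let $b\in\mathbb R$. Then $|\operatorname{Re}R-\chi-b|>10^{-3}$ on a subset of $\mathcal D_2(0)$ of area at least $c/q$.*

*Proof.* We may assume that $R$ is not constant. Then $g=R''/R'=\sum_{i=1}^d\pm(z-a_i)^{-1}$ with $d\le4q$. We have $2z/(z-a)=1+(z+a)/(z-a)$. On $\Gamma$, the last fraction equals $-(1+z/a)/(1-z/a)$ if $|a|\ge1$, and is the conjugate of $(1+\bar az)/(1-\bar az)$ if $|a|<1$.

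Kolmogorov's inequality [8, Chapter III] says that if $H$ is analytic in $\mathcal D_1(0)$, $\operatorname{Re}H\ge0$, and $H(0)$ is real, then $|H|>y$ on a subset of $\Gamma$ of length at most $CH(0)/y$. Apply it to the four groups of terms determined by the sign and by whether $|a_i|<1$. Together with the covering fact, this gives a subset of $\Gamma$ of length at least $\pi$ whose points $z_0$ satisfy $|g(z_0)|\le Cq$ and are $Cq$-sparse for the $a_i$.

For such $z_0$, the $j$th nearest $a_i$ is at distance at least $j/(Cq)$. Hence $|g'|=\mathcal O(q^2)$ within distance $1/(2Cq)$ of $z_0$. For $\delta=c/q$ with $c$ small, it follows that

$$|R'(z)/R'(z_0)-1|\le\tfrac12,\qquad z\in\mathcal D_\delta(z_0).$$

If $\delta|R'(z_0)|\le1/6$, then $\operatorname{Re}R$ varies by at most $1/2$ on this disk, so the desired inequality holds on its whole part on one side of $\Gamma$. Otherwise $\operatorname{Re}R$ has derivative at least $1/(12\delta)$ in a fixed direction, and the inequality fails on length at most $\delta/20$ of each chord in that direction. In both cases it holds on area at least $\delta^2$. There are at least $c/\delta$ disjoint disks of this kind. □

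**THEOREM 2.2.** *Assume (1.2) and $1\le q\le ck$. For any fixed rational functions $R_1,\dots,R_n$ of degree at most $q$,*

$$\Pr\Big\{\Big|\operatorname{Re}\sum_jR_j(\lambda_j)-s\Big|>c\sqrt{k/q}\Big\}\ge\frac34 .$$

*Proof.* The variables $X_j=\operatorname{Re}R_j(\lambda_j)-\chi(\lambda_j)$ are independent. Lemma 2.1 gives $1-\mathcal K(X_j;10^{-3})\ge c'k/(nq)$ with an absolute $c'>0$. Apply (1.4) with $l'=2c\sqrt{k/q}$ and $c$ small. □

Thus rounding a fixed quadrature requires order $k$ nodes to produce $s$ reliably. The theorem also covers the stochastic estimate [18, (4.8)] with exact solves and a fixed number of probe vectors, provided the eigenvectors and probes are independent of the eigenvalues. Conditionally on them, that estimate has the form $\sum_j w_jR(\lambda_j)$.

We next give two upper bounds. The second discretizes Jensen's formula and uses $2q$ determinants.

**PROPOSITION 2.3.** *Assume (1.2) and $2\le q\le k/2$. Let $\omega=e^{2\pi\mathbf i/q}$.*

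1. *With probability at least $3/4$, the Trapezoidal estimate $\sum_j(1-\lambda_j^q)^{-1}$ is within $C\sqrt{(k/q)\log(k/q)}$ of $s$.*
2. *Let $\gamma_-=\big(2/(q(e^{2/q}-1))\big)^{1/2}$ and $\gamma_+=e^{1/q}\gamma_-$. Then $\hat s=\sum_{j=1}^q\log|p(\gamma_+\omega^j)/p(\gamma_-\omega^j)|$ satisfies $\mathbb E(\hat s-s)^2\le Ck/q$.*

*Proof.* Note that $\gamma_-\le1\le\gamma_+<2$ and $(1-\lambda^q)^{-1}=q^{-1}\sum_j\omega^j/(\omega^j-\lambda)$. By (1.3), both estimates have mean $k$. The function $e(\lambda)=\min(|\lambda|^q,|\lambda|^{-q})$ satisfies $\int_{\mathbb C} e^2=\mathcal O(1/q)$.

In part 1, the error due to one eigenvalue is at most $C/(q|\lambda-\omega^j|)$ on $\mathcal D_{1/q}(\omega^j)$, and at most $Ce(\lambda)$ outside these disks. With probability at least $15/16$, no eigenvalue is within $1/(4\sqrt{kq})$ of a node. Set the error to zero on these smaller disks. The resulting sum has mean $\mathcal O(\sqrt{k/q})$ and variance $\mathcal O((k/q)\log(k/q))$, and Chebyshev's inequality applies.

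In part 2, one eigenvalue contributes the error $\log|(\gamma_+^q-\lambda^q)/(\gamma_-^q-\lambda^q)|-\chi(\lambda)$. This is $\mathcal O(e(\lambda))$ unless $e^{-2}\le|\lambda|^q\le e^2$. In that annulus, its mean square on each circle about the origin is bounded. Its squared integral is therefore $\mathcal O(1/q)$, and the variance is $\mathcal O(k/q)$. □

## 3. Lower bound for adaptive eigenvalue counts.

### 3.1. Motivations.

Place many more than $q$ small cells along $\Gamma$. Most of them are far from every query. As in a multipole expansion [10], the eigenvalues in such a cell affect the answers almost entirely through $\mathcal O(L)$ power sums. We will show that these sums leave the count in the cell uncertain.

Exact answers also depend on the higher power sums, and a method could try to decode them. To rule this out, we cancel their effect exactly by moving $q$ other eigenvalues very slightly. Related questions about the freedom left in a conditioned point configuration are studied in [9].

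Fix a large integer $C_0$ and a small constant $c_1>0$, both absolute, and set

$$M=C_0q,\quad h=\frac1M,\quad N=kh^2,\quad B=\lceil40L\rceil,\quad\eta=\frac1{10B},\quad m=\Big\lfloor c_1\min\Big(\sqrt N,\frac N{B^4}\Big)\Big\rfloor .$$

In this section $1\le q\le c\sqrt k/L^2$. The constant $c$ is chosen last, so that $N\ge B^4$ and $m$ exceeds any absolute constant we need.

### 3.2. Uncertainty of the count in a cell.

Cell $a=1,\dots,M$ has center $o_a=(1-h/8)e^{2\pi\mathbf ia/M}$ and local coordinate $x=(z-o_a)/h$. The closed disks $|x|\le2$ are disjoint. The *core* of a cell is $|x|<1/2$. Its part $|x|<1/8$ lies inside $\Gamma$, and at least a third of the core lies outside $\Gamma$.

In local coordinates, the points of $|x|=1$ within distance $\eta$ of $\Gamma$ form a set of length at most $5\eta<2\pi/B$. We can therefore choose a regular polygon $x_1^0,\dots,x_B^0$ on $|x|=1$ whose *ring disks* $|x-x_j^0|<\eta$ all miss $\Gamma$.

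The eigenvalues have intensity $k/\pi$ on $\Omega$. Write their law as a mixture, so that each eigenvalue receives a label. The labels and their intensities in the $z$-plane are:

- *background*: $k/(2\pi)$ on the square $[-\frac43,\frac43]^2\subset\mathcal D_2(0)$;
- *core $a$*: $k/(2\pi)$ on the core of cell $a$;
- *ring $(a,j)$*: $\frac k{2\pi}(1-|x-x_j^0|^2/\eta^2)^3$ on the $j$th ring disk of cell $a$;
- *rest*: the remaining intensity.

A core label occurs $N/8$ times on average, and a ring label $N/(800B^2)\ge2L^2$ times. Put $g=\lfloor N/(1600B^2)\rfloor$. By Chernoff's bound, with probability $1-o(1)$ the labels are *regular*: every core label occurs at least $N/16$ times, every ring label occurs at least $g$ times, and at most $5k$ eigenvalues have a label other than rest.

The *hidden vector* $H_a$ consists of the eigenvalues labeled core $a$ and the first $g$ eigenvalues with each label ring $(a,j)$. Let $\sigma_a\in\mathbb C^B$ list their power sums $\sum x^l$, $1\le l\le B$. Let $X(H_a)$ be the number of its core eigenvalues inside $\Gamma$. Divide the background square into $\lceil k^3\rceil^2$ equal square *pixels*.

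The *side information* $\mathcal S$ consists of the labels, all $\sigma_a$, the pixel of each background eigenvalue, and all eigenvalues that are neither hidden nor background. Given $\mathcal S$, the vectors $H_a$ and the background eigenvalues $b_j$ are independent, and each $b_j$ is uniform in its pixel. Call cell $a$ *uncertain* if $\mathcal K(X(H_a);m/8)\le0.9$ under this conditional law.

We first show that the ring eigenvalues mask changes in the power sums. The proof uses an integration by parts of Hörmander type [11] and the averaging of scores that underlies Stam's inequality [17].

**LEMMA 3.1.** *Given regular labels, let $Z\in\mathbb C^B$ be the contribution of the ring eigenvalues to $\sigma_a$. For every $d\in\mathbb C^B$, the total variation distance between $Z$ and $Z+d$ is at most $CB^2\|d\|_2/\sqrt N$.*

*Proof.* The ring eigenvalues form $g$ independent groups $(x_1,\dots,x_B)$. Each group has density $\varrho\propto\prod_j(1-t_j)^3$, where $t_j=|x_j-x_j^0|^2/\eta^2$.

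Let $V=(x_j^{l-1})_{l,j=1}^B$, and let $V_0$ be its value at the polygon, so that $V_0/\sqrt B$ is unitary. With $x_j=x_j^0(1+\delta_j)$,

$$V=\sum_{i\ge0}\operatorname{diag}_l\binom{l-1}i\,V_0\operatorname{diag}_j(\delta_j^i),\qquad\|V-V_0\|_2\le\sqrt B\,\big((1+\eta)^B-1\big)\le\frac{\sqrt B}2 .$$

Thus $v=V^{-1}(d_l/l)_{l=1}^B$ is analytic in $x$ and satisfies $\|v\|_2\le2\|d\|_2/\sqrt B$. Moving the group with velocity $v$ moves its power sums with velocity $d$.

Put $W=\varrho^{-1}\sum_j\partial_j(\varrho v_j)$. Then $\mathbb EW=0$ and $\bar\partial_jW=v_j\,\partial_j\bar\partial_j\log\varrho$. Since $\varrho W$ vanishes on the boundary, integration by parts gives

$$\mathbb E|W|^2=-\mathbb E\sum_jv_j\overline{\bar\partial_jW}=\mathbb E\sum_j\frac{3|v_j|^2}{\eta^2(1-t_j)^2}\le CB^2\|d\|_2^2,$$

where we used $\mathbb E(1-t_j)^{-2}=2$.

Let $\psi$ be smooth and real with $|\psi|\le1$, and let $D_d$ denote the derivative in direction $d$. Integrating by parts in any one group gives $\mathbb E\,D_d\psi(Z)=-2\,\mathbb E[\psi(Z)\operatorname{Re}W]$. Averaging this identity over the $g$ independent groups yields

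$$|\mathbb E\,D_d\psi(Z)|\le CB\|d\|_2/\sqrt g .$$

Apply this to $\psi(\cdot+td)$ and integrate over $0\le t\le1$. □

**LEMMA 3.2.** *Given regular labels, the cells are uncertain independently, each with probability at least $1/4$.*

*Proof.* Given the labels, uncertainty of cell $a$ depends only on $\sigma_a$, which proves independence.

Fix a cell and write $(\sigma,X)$ for its power sums and count. Form a second configuration by replacing the first $m$ core eigenvalues with independent uniform points of $|x|<1/8$. Write $(\sigma',X')$ for its data.

The two unordered cores have the same law given the number of points in $|x|<1/8$. This number is binomial with parameter $1/16$ in the first core, and has $m$ trials forced to succeed in the second. Forcing one trial at a time costs at most the largest atom of a binomial law with at least $N/32$ trials, which is $\mathcal O(N^{-1/2})$. Hence the laws of $(\sigma,X)$ and $(\sigma',X')$ are within $Cm/\sqrt N\le0.1$ in total variation.

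All positive powers of $x$ have mean zero on both disks. So the change $d$ in the core power sums satisfies $\mathbb E\|d\|_2^2\le2m\sum_{l\ge1}4^{-l}\le m$. Given both cores, use Lemma 3.1 to couple the two ring contributions. This makes $\sigma'=\sigma$ except with probability $CB^2\sqrt{m/N}\le0.1$. Also, $X'-X$ is binomial with $m$ trials and parameter at least $1/3$, so $X'-X\ge m/4$ except with probability $0.1$.

Let $J(\sigma)$ be a closed interval of length $m/8$ with the largest conditional probability of containing $X$. The events $X\in J(\sigma)$ and $X'\in J(\sigma')$ occur together with probability at most $0.2$, and their probabilities differ by at most $0.1$. Therefore $\Pr\{X\in J(\sigma)\}\le0.65$. By Markov's inequality, the cell fails to be uncertain with probability at most $0.65/0.9<3/4$. □

Let $\varepsilon\in(0,1)$ be the absolute constant in the proof of Lemma 3.3 below. Call $\mathcal S$ *good* if:

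1. the labels are regular, and at least $M/8$ cells are uncertain;
2. the pixels of distinct background eigenvalues are at least $k^{-2}$ apart, and none meets $\Gamma$;
3. every disk of radius $\varepsilon h$ centered in $\mathcal D_{1.2}(0)$ contains an occupied pixel.

Condition 1 fails with probability at most $e^{-M/32}+o(1)$, by Lemma 3.2. Condition 2 fails with probability $\mathcal O(k^{-2})$, by a first moment bound. Condition 3 fails with probability at most $Ch^{-2}e^{-cN}=o(1)$, by a union bound over a grid. Thus, for large $C_0$,

$$\Pr\{\mathcal S\text{ is good}\}\ge0.95.\tag{3.1}$$

### 3.3. Exact compensation of the answers.

Fix a good $\mathcal S$ and work under the conditional law. For nodes $z_1,\dots,z_q$, put $Q(z)=\prod_i(z-z_i)$. The answers at these nodes are determined by $p\bmod Q$.

Call cell $a$ *free* if $o_a$ is $(10h)^{-1}$-sparse for the nodes, and let $\mathcal F$ be the set of free cells. The other centers are covered by at most $q$ disks whose radii sum to at most $50qh$. A disk of radius $y$ contains at most $1+Cy/h$ centers. Hence at most $Cq\le M/16$ cells are not free, and

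$$\text{at least }M/16\text{ cells are both free and uncertain.}\tag{3.2}$$

No node is closer than $10h$ to a free center. Let $\Sigma$ be the union of the positively oriented circles $|\zeta-o_a|=2h$, $a\in\mathcal F$. Its length is at most $4\pi$.

The eigenvalues to be moved are chosen as weighted Fekete points, a standard device in sampling theory; see [1].

**LEMMA 3.3.** *There is a set $\mathcal I$ of $q$ background indices, depending measurably on $\mathcal S$ and the nodes only, with the following property. For any positions $b_i$, $i\in\mathcal I$, in their pixels, the Lagrange polynomials $\ell_i$ for these $q$ points satisfy*

$$|Q(b_i)\,\ell_i(\zeta)/Q(\zeta)|\le4,\qquad\zeta\in\Sigma .$$

*Proof.* Let $y_i\ge5h$ be half the distance from $z_i$ to the nearest free center. Let $U(z)$ be the sum over $i$ of the mean of $\log|z-w|$ for $w\in\mathcal D_{y_i}(z_i)$. Then $U\ge\log|Q|$, with equality on $\Sigma$. Moreover,

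$$|\nabla U|\le\frac q{5h}\le h^{-2},\qquad\Delta U(z)=2\sum_{i:\,|z-z_i|<y_i}y_i^{-2}.$$

Let $o$ be the free center nearest to $z$, and put $y=|z-o|$. Every index in the last sum has $y_i\le y\le3y_i$ and $|z_i-o|\le2y$. By sparsity there are at most $y/(5h)$ such indices, and $y\ge5h$ if there is one. Hence $0\le\Delta U\le h^{-2}$.

We claim that every polynomial $\ell\ne0$ of degree less than $q$ satisfies

$$|\ell(\zeta)|e^{-U(\zeta)}\le2\max_j|\ell(b_j)|e^{-U(b_j)},\qquad\zeta\in\Sigma,\tag{3.3}$$

where $j$ runs over all background indices. Put $\Psi(z)=U(z)+300h^{-2}|z-\zeta|^2$, and let $z^*$ maximize $G=|\ell|e^{-\Psi}$ over $\mathbb C$.

Let $z'$ maximize $|\ell|$ on $|z-\zeta|\le1/20$. For $y=|z-\zeta|\ge1/10$ we have $|\ell(z)|\le(20y)^q|\ell(z')|$, so

$$\log G(z)-\log G(z')\le20qy+2yh^{-2}-225y^2h^{-2}<0 .$$

Thus $|z^*-\zeta|<1/10$ and $z^*\in\mathcal D_{1.2}(0)$.

On $\mathcal D_h(z^*)$, define the area integral

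$$\psi(z)=\frac1{2\pi}\int_{\mathcal D_h(z^*)}\log\frac{|z-w|}h\,\Delta\Psi(w)\,\mathrm d^2w .$$

Then $|\psi|\le C$, $|\nabla\psi|\le C/h$, and $\Psi-\psi=\operatorname{Re}T$ with $T$ analytic. The analytic function $\ell e^{-T}$ is bounded there by $CG(z^*)$. Cauchy's estimate shows that $G$ has Lipschitz constant at most $CG(z^*)/h$ on $\mathcal D_{h/2}(z^*)$. So $G\ge G(z^*)/2$ on $\mathcal D_{\varepsilon h}(z^*)$, with $\varepsilon$ absolute. This disk contains an occupied pixel, which proves (3.3).

Let $\hat b_j$ be the pixel centers. Choose $\mathcal I$ as the first $q$-subset that maximizes

$$\prod_{i<j,\ i,j\in\mathcal I}|\hat b_i-\hat b_j|\ \prod_{i\in\mathcal I}e^{-U(\hat b_i)} .$$

When all points are at the pixel centers, exchanging $i$ for $j$ shows that $|\ell_i(b_j)|e^{U(b_i)-U(b_j)}\le1$. Moving the points within their pixels changes each of the $2(q-1)$ distances involved by a factor $1+\mathcal O(1/k)$. It changes the exponent by $\mathcal O(k^{-2})$, since $h^{-2}\le k$. The quantity therefore remains at most $2$. Now (3.3) gives $|\ell_i(\zeta)/Q(\zeta)|\le4e^{-U(b_i)}$, and $|Q(b_i)|\le e^{U(b_i)}$. □

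Now fix a deterministic method. Running it on $(H,b)$ produces the nodes, and hence the *type* $(\mathcal F,\mathcal I)$. Let $H'$ be an independent copy of $H=(H_a)$ under the conditional law. Put $\tilde H_a=H_a'$ for $a\in\mathcal F$, and $\tilde H_a=H_a$ otherwise.

**LEMMA 3.4.** *On an event $\mathcal G$ of probability $1-o(1)$, there are positions $\tilde b_j$ in the same pixels as $b_j$ such that the method makes the same queries and receives the same answers on $(\tilde H,\tilde b)$ as on $(H,b)$. Moreover, for every Borel set $\mathcal E$,*

$$\Pr\{\mathcal G,\ (\tilde H,\tilde b)\in\mathcal E\}\le(1+o(1))\Pr\{(H,b)\in\mathcal E\}.\tag{3.4}$$

*Proof.* Let $\mathcal G$ be the event that every $b_j$ is farther than $k^{-6}$ from the boundary of its pixel. It fails with probability $\mathcal O(k^{-2})$.

Factor $p=uwP$. Here $P=\prod_{i\in\mathcal I}(z-b_i)$, and $w$ is the monic polynomial whose roots are the hidden eigenvalues of the free cells. Define $\tilde w$ in the same way from $\tilde H$, and put $\varphi=w/\tilde w-1$.

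In each cell, $H_a$ and $H_a'$ have the same size and the same first $B$ power sums, and their points lie in $|x|\le1.1$. Expanding the logarithm in each free cell gives

$$|\varphi|\le Ck\,(0.55)^B\le k^{-20}\quad\text{on and outside }\Sigma .\tag{3.5}$$

Define

$$\tilde P(z)=P(z)+\frac1{2\pi\mathbf i}\int_\Sigma\varphi(\zeta)\,\frac{P(z)-Q(z)P(\zeta)/Q(\zeta)}{z-\zeta}\,\mathrm d\zeta .$$

The integrand is a polynomial in $z$ of degree less than $q$, so $\tilde P$ is monic of degree $q$. The poles of $\varphi$ are inside $\Sigma$, and $\varphi(\infty)=0$. By Cauchy's formula, outside $\Sigma$ the difference $\tilde P-(1+\varphi)P$ is $Q$ times an analytic function. Hence $\tilde w\tilde P\equiv wP\pmod Q$. By induction on the queries, the method behaves identically on $u\tilde w\tilde P$ and on $p$.

We have $\tilde P/P=1+\sum_{i\in\mathcal I}\alpha_i/(z-b_i)$, where Lemma 3.3 and (3.5) give

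$$|\alpha_i|=\Big|\frac{\tilde P(b_i)}{P'(b_i)}\Big|=\Big|\frac1{2\pi\mathbf i}\int_\Sigma\varphi(\zeta)\frac{Q(b_i)\ell_i(\zeta)}{Q(\zeta)}\,\mathrm d\zeta\Big|\le8k^{-20}.$$

By Rouché's theorem, $\tilde P$ has exactly one root $\tilde b_i$ within $k^{-6}$ of each $b_i$, $i\in\mathcal I$. Put $\tilde b_j=b_j$ for $j\notin\mathcal I$. This proves the first assertion.

For (3.4), fix a type $(\mathcal F,\mathcal I)$, the vectors $H,H'$, and the $b_j$ with $j\notin\mathcal I$. Then $u,w,\tilde w$ are fixed, while the nodes still vary with $P$. Let $e_i$ and $\tau_i$ be the divided differences of $P$ and $wP$, respectively, at $z_1,\dots,z_i$. The numbers $\tau_1,\dots,\tau_i$ determine the first $i$ answers. So $z_{i+1}$ is a Borel function of them, and it is the same function for $w$ and for $\tilde w$.

The $e_i$ arise from the successive divisions

$$P=e_1+(z-z_1)P_1,\qquad P_1=e_2+(z-z_2)P_2,\qquad\dots$$

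With the earlier $e_j$ fixed, each division is an affine change of coefficients that preserves volume. By Leibniz's rule, $\tau_i$ equals $w(z_i)e_i$ plus a function of $e_1,\dots,e_{i-1}$. Also $w(z_i)\ne0$ for nodes of the given type. It follows that $P\mapsto\tau$ is a bijection from the polynomials of this type onto the vectors $\tau$ whose nodes have this type. By Fubini's theorem,

$$\mathrm d\tau=\prod_i|w(z_i)|^2\,\mathrm dP,$$

where $\mathrm dP$ is Lebesgue measure on the coefficients. No smoothness of the method is needed here.

The same holds with $\tilde w$, and $P$ and $\tilde P$ correspond to the same $\tau$. The map from roots to coefficients is injective on the product of the pixels and has real Jacobian $\prod_{i<j}|b_i-b_j|^2$. Thus $(b_i)_{\mathcal I}\mapsto(\tilde b_i)_{\mathcal I}$ is injective and multiplies Lebesgue measure by

$$\prod_{i=1}^q\Big|\frac{w(z_i)}{\tilde w(z_i)}\Big|^2\prod_{i<j,\ i,j\in\mathcal I}\Big|\frac{b_i-b_j}{\tilde b_i-\tilde b_j}\Big|^2=1+\mathcal O(qk^{-20}+q^2k^{-4}).$$

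Its image consists of configurations of the same type. For fixed $\mathcal F$, replacing $H_a$ by $H_a'$ for $a\in\mathcal F$ preserves the law of $H$. Integrating over the fixed variables therefore proves (3.4) with both sides restricted to the given type. Summing over the types completes the proof. □

### 3.4. The lower bound.

**THEOREM 3.5.** *Assume (1.2) and $1\le q\le c\sqrt k/\log^2k$. Every method with $q$ queries satisfies*

$$\Pr\Big\{|\hat s-s|>c\min\Big(\sqrt{\frac kq},\ \frac k{q^{3/2}\log^4k}\Big)\Big\}\ge\frac34 .$$

*Proof.* By conditioning on the seed, we may take the method to be deterministic. Fix a good $\mathcal S$. The occupied pixels and the ring disks miss $\Gamma$. Hence, on $\mathcal G$, the count for $(\tilde H,\tilde b)$ is

$$\tilde s=s_0+\sum_{a\in\mathcal F}X(H_a'),$$

where $s_0$ and $\mathcal F$ depend only on $(H,b)$. By Lemma 3.4, so does the output $\hat s$ on $(\tilde H,\tilde b)$.

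Given $(H,b)$, the summands are independent. By (3.2) and (1.4),

$$\Pr\{|\hat s-\tilde s|\le y\mid H,b\}\le\frac{C(1+y/m)}{\sqrt M}\le0.1$$

for $y=c_2m\sqrt M$, when $C_0$ is large and the absolute constant $c_2$ is small.

Apply (3.4) to the set of configurations on which the method errs by more than $y$. That set has conditional probability at least $0.9-o(1)$. By (3.1), its unconditional probability is at least $3/4$. Finally, $m\sqrt M$ is at least a constant times the stated minimum. □

For $q\le\sqrt k/\log^4k$, the minimum is $\sqrt{k/q}$. Part 2 of Proposition 2.3, used with $\lfloor q/2\rfloor$ nodes on each circle, attains this order for $q\ge4$. In this range the Trapezoidal rule is therefore within a factor $\mathcal O(\sqrt{\log k})$ of the best of all methods. In the whole range of the theorem, the error bound is at least $k^{1/4}/\log k$.

## 4. An exact count with nearly the fewest shifts.

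### 4.1. The algorithm.

The argument of $p$ turns about $k$ times along $\Gamma$, but most of this rotation is predictable. After removing it, we can interpolate what remains from about $\sqrt k\,L$ samples. A related square-root effect is used in [2] to evaluate polynomials with known coefficients.

The interpolant must be accurate in the relative sense, although the modulus varies greatly along $\Gamma$. We therefore use a local formula, the sinc series with a Gaussian multiplier [15, 16]. Write $\operatorname{sinc}x=(\sin x)/x$.

**Algorithm 1** *Eigenvalue count from determinants at the Trapezoidal nodes*

Input: the expected count $k$, and a multiple $q$ of $4$.

1. Evaluate $p(e^{\mathbf i\theta_j})$, where $\theta_j=2\pi j/q$, for $j=1,\dots,q$.
2. Set $a=\frac12\log|p(1)/p(-1)|-\frac{\mathbf i}2\log|p(\mathbf i)/p(-\mathbf i)|$.
3. Form the samples $F(\theta_j)$ of the $2\pi$-periodic entire function
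$$F(\xi)=f(e^{\mathbf i\xi}),\qquad f(z)=p(z)\,e^{-az}z^{-\lfloor k\rfloor}.$$
4. Return $\lfloor k\rfloor$ plus the winding number about $0$, over $[0,2\pi]$, of
$$\tilde F(\theta)=\sum_{j\in\mathbb Z}F(\theta_j)\operatorname{sinc}\frac{q(\theta-\theta_j)}2\,e^{-kL(\theta-\theta_j)^2}.$$

### 4.2. Reliability and complexity.

**LEMMA 4.1.** *Assume (1.2), and let $t=k^{-1/2}$. With probability $1-o(1)$, $F$ has no real zero and*

$$\log|F(\xi)/F(\theta)|\le CL\big(1+\sqrt k\,|\xi-\theta|\big),\qquad\theta\in\mathbb R,\quad|\operatorname{Im}\xi|\le t.\tag{4.1}$$

*On the same event, this remains true if $a$ is changed by at most $1$.*

*Proof.* First take $a_0=-\sum_j1/\lambda_j$ in place of $a$, and call the resulting function $f_0$. With probability $1-o(1)$, at most $5k$ eigenvalues lie in $\mathcal D_2(0)$, and none is within $k^{-2}$ of $\Gamma$.

Obtain $u$ from $\log|f_0|$ by replacing each term $\log|z-\lambda_j|$ with the mean of $\log|z-w|$ over $w\in\mathcal D_t(\lambda_j)$. Then

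$$0\le u-\log|f_0|\le S(z):=\sum_j\log^+\frac t{|z-\lambda_j|}.$$

By independence, $\mathbb Ee^{S(z)}\le e^{kt^2}=e$. Hence $\Pr\{S(z)>10L\}\le ek^{-10}$. On the event above, $S$ has Lipschitz constant $\mathcal O(k^3)$ along $\Gamma$. A net of mesh $k^{-4}$ gives $\sup_\Gamma S\le CL$ with probability $1-o(1)$.

Put $\kappa(z)=\bar z/\max(|z|,t)^2$. On the annulus $\big|\log|z|\big|\le t$,

$$2\partial u=\Big[\sum_{|\lambda_j|<2}\kappa(z-\lambda_j)-k\bar z\Big]+\Big[k\bar z-\frac{\lfloor k\rfloor}z\Big]+\sum_{|\lambda_j|<2}\frac1{\lambda_j}+\sum_{|\lambda_j|\ge2}\Big(\frac1{z-\lambda_j}+\frac1{\lambda_j}\Big).$$

We show that each term is $\mathcal O(\sqrt kL)$, uniformly on the annulus, with probability $1-o(1)$.

- For $|z|\le3/2$, the first term has mean zero, by the form of (1.3) for $\mathcal D_2(0)$. Its summands are bounded by $\sqrt k$ and have total variance $\mathcal O(kL)$. By Bernstein's inequality, it exceeds $C\sqrt kL$ with probability at most $k^{-10}$. Its Lipschitz constant is $\mathcal O(k^2)$ on the event above, so a net of mesh $k^{-2}$ suffices.
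- The second term is $\mathcal O(\sqrt k)$.
- The third term is minus the first term at $z=0$, up to an error of expected modulus at most $2kt=2\sqrt k$. Markov's inequality applies to this error.
- The fourth term is analytic in $\mathcal D_2(0)$. It has mean zero, by (1.3) for $\Omega$ and for $\mathcal D_2(0)$. For $|z|\le3/2$ its summands are $\mathcal O(|\lambda_j|^{-2})$, so its variance is $\mathcal O(k)$. By the mean value inequality, its supremum over $|z|\le5/4$ has second moment $\mathcal O(k)$.

Integrating the gradient bound along the image of the segment from $\theta$ to $\xi$, and adding the bound for $S$, proves (4.1) for $f_0$.

In particular, $\log|f_0|$ varies by $\mathcal O(\sqrt kL)$ on $\Gamma$. There $\log|p(z)|=\log|f_0(z)|+\operatorname{Re}(a_0z)$, so $|a-a_0|=\mathcal O(\sqrt kL)$. Multiplying $f_0$ by $e^{bz}$ with $|b|=\mathcal O(\sqrt kL)$ only changes the constant in (4.1). □

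**THEOREM 4.2.** *Assume (1.2). There is an absolute constant $C_1$ such that, for every multiple $q$ of $4$ with $C_1\sqrt k\log k\le q\le k$, Algorithm 1 returns $s$ with probability $1-o(1)$. This remains true if the determinants carry arbitrary relative errors of size at most $k^{-C_1}$.*

*Proof.* Work on the event of Lemma 4.1. Let $\Pi$ be the positively oriented boundary of the strip $|\operatorname{Im}\xi|<t$. The residue theorem gives

$$F(\theta)-\tilde F(\theta)=\frac{\sin(q\theta/2)}{2\pi\mathbf i}\int_\Pi\frac{F(\xi)\,e^{-kL(\xi-\theta)^2}}{(\xi-\theta)\sin(q\xi/2)}\,\mathrm d\xi .$$

On $\Pi$ we have $|\xi-\theta|\ge t$ and $|\sin(q\xi/2)|\ge\sinh(qt/2)$. Substituting $y=\sqrt k\,(\operatorname{Re}\xi-\theta)$ and using (4.1),

$$\Big|1-\frac{\tilde F(\theta)}{F(\theta)}\Big|\le\frac1{\pi\sinh(qt/2)}\int_{\mathbb R}e^{CL(2+|y|)+L-Ly^2}\,\mathrm dy\le\frac{k^{C'}}{\sinh(C_1L/2)}\le\frac14$$

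for large $C_1$, where $C'$ is absolute.

Errors in the determinants change $a$ by less than $1$. Also, (4.1) and $q\le k$ give

$$\sum_j|F(\theta_j)|e^{-kL(\theta-\theta_j)^2}\le k^{C''}|F(\theta)|$$

with $C''$ absolute. So for large $C_1$, the errors change $\tilde F(\theta)$ by at most $|F(\theta)|/4$.

In either case $|\tilde F/F-1|\le1/2$ on $\mathbb R$, and the two functions have the same winding number. By the argument principle, that number is $s-\lfloor k\rfloor$. □

For a matrix in hierarchically semiseparable form with rank $r$, the shifted ULV factorization in [18, Section 4.2.1] costs $\mathcal O(r^2n)$ flops, and the determinant is the product of the determinants of its factors. The factorizations in Algorithm 1 therefore cost $\mathcal O(r^2n\sqrt k\log k)$ flops in total, and steps 2–4 do not access $A$. A fixed quadrature needs order $k$ nodes for an exact count by Theorem 2.2, and argument tracking needs order $k$ determinants.

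## 5. Conclusions.

For independent eigenvalues that are uniform in a disk as in (1.2), an exact count from determinants and resolvent traces requires between $c\sqrt k/\log^2k$ and $C\sqrt k\log k$ queries. For $q\le\sqrt k/\log^4k$, the optimal error has order $\sqrt{k/q}$, so the Trapezoidal count of [18] with exact traces can be improved by at most a factor $\mathcal O(\sqrt{\log k})$. Above the threshold, the same nodes determine the count exactly with high probability, while every fixed quadrature remains unreliable until it has order $k$ nodes.

The results are asymptotic, the constants have not been optimized, and no numerical tests are reported. It remains open to close the gap of $\log^3k$ in the threshold, and to treat methods that use solution vectors.
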